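# The exact asymptotic dimension for preserving principal angles among $L$ subspaces of dimension $2\le d=o(\ln L)$

Claude

*Autonomous unpublished manuscript*

This manuscript determines how far the principal angle theorem of Jiao, Shen, Li and Gu [1] can be improved for subspaces of small dimension. For $L$ subspaces of a common dimension $2\le d=o(\ln L)$ and any fixed distortion, we find the optimal target dimension up to a factor $1+o(1)$. The lower bound holds for all maps, including nonlinear maps chosen after seeing the subspaces. Gaussian random projection attains it, with a smaller constant than a union bound over pairs can give.

Write $\theta_1\le\dots\le\theta_d$ for the principal angles between two $d$-dimensional subspaces, and $\psi_1\le\dots\le\psi_d$ for those between their images in $\mathbb R^n$. For Gaussian projection and $n\ge c_1(\varepsilon)d$, the theorem of [1] gives

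$$\left|\sin^2\psi_k-(1-d/n)\sin^2\theta_k\right|\le\varepsilon\sin^2\theta_k \tag{1}$$

with probability at least $1-e^{-c_2(\varepsilon)n}$. We allow any map, and any common factor in place of $1-d/n$.

**Definition 1.** An *embedding* of a family of $d$-dimensional subspaces into $\mathbb R^n$ is an arbitrary map $f$ assigning a $d$-dimensional subspace of $\mathbb R^n$ to each member. It has *distortion at most $K$* if, for some $\alpha>0$, every pair of members satisfies

$$\alpha\sin^2\theta_k\le\sin^2\psi_k\le K\alpha\sin^2\theta_k,\qquad k=1,\dots,d. \tag{2}$$

Let $n_d(L,K)$ be the least $n$ such that every family of at most $L$ such subspaces, in any $\mathbb R^N$, has an embedding into $\mathbb R^n$ of distortion at most $K$.

With $\kappa=K^{1/3}$, put

$$R(K)=\ln\frac{4(\kappa^2+\kappa+1)^3}{27\kappa^2(\kappa+1)^2},\qquad \alpha_K=\frac{2}{\kappa^2+\kappa}.$$

**Theorem 1.** Fix $K>1$, and let $L\to\infty$ with $2\le d=o(\ln L)$. Then

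$$n_d(L,K)=(1+o(1))\,\frac{4\ln L}{R(K)}.$$

More precisely, fix $0<R_0<R(K)<R_1$.

(i) If $n\ge4\ln L/R_0$, Gaussian projection satisfies (2) with $\alpha=\alpha_K$ on any given family of at most $L$ subspaces, with probability $1-o(1)$.

(ii) If $n=\lfloor4\ln L/R_1\rfloor$ and $L$ is large, some family of at most $L$ subspaces of $\mathbb R^{n^2+d}$ has no embedding into $\mathbb R^n$ of distortion at most $K$.

The same method gives the best failure exponent for a single pair. Put $\gamma(K)=\ln\cosh(\frac14\ln K)$.

**Theorem 2.** Fix $K>1$, and let $n\to\infty$ with $2\le d=o(n)$ and $N\ge n^2+d$.

(i) On each pair of $d$-dimensional subspaces of $\mathbb R^N$, Gaussian projection violates (2) with $\alpha=K^{-1/2}$ with probability at most $e^{-(\gamma(K)-o(1))n}$.

(ii) For every random embedding into $\mathbb R^n$ of all such subspaces, and every possibly random $\alpha>0$, some pair violates (2) with probability at least $e^{-(\gamma(K)+o(1))n}$.

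For $K=(1+\varepsilon)/(1-\varepsilon)$ and small $\varepsilon$,

$$\frac4{R(K)}=\frac{12}{\varepsilon^2}+O(1),\qquad \gamma(K)=\frac{\varepsilon^2}8+O(\varepsilon^4).$$

Thus no random map, linear or not, can raise $c_2$ in (1) above $\varepsilon^2/8+O(\varepsilon^4)$. A union bound with this optimal exponent asks for about $16\varepsilon^{-2}\ln L$ dimensions, whereas the true constant is $12$.

The hypothesis $d\ge2$ cannot be removed from Theorem 1.

**Proposition 1.** Fix $K>1$ and let $d=1$. The optimal dimension for embeddings induced by linear maps is $(1+o(1))4\ln L/R(K)$, but $\limsup_{L\to\infty}n_1(L,K)/\ln L<4/R(K)$.

The closest earlier result is the upper bound $O(\varepsilon^{-2}\max\{d,\ln L\})$ of [3], which followed [1] and the work [2] on subspace distances. For point sets, the optimal dimension over arbitrary maps is known up to constant factors [5, 6, 7], and the leading constant is known for random linear maps acting on one vector [8]. We know of no earlier result giving the leading constant over arbitrary maps in either setting.

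Our treatment of linear maps uses the sampling strategy of Larsen and Nelson [4] and a rotation argument similar to that of [8]. The passage to arbitrary maps uses the adjacency geometry behind Chow's theorem [9] and von Staudt's ruler constructions (see [10]). We do not treat $d$ of order $\ln L$ or larger, or $K$ varying with $L$.

## 1 Notation

Vectors and matrices are bold, and subspaces are calligraphic. The span of $\mathbf u,\mathbf v$ is $[\mathbf u,\mathbf v]$, and $\angle(\mathbf u,\mathbf v)\in[0,\pi/2]$ is the angle between their lines. A Gaussian projection into $\mathbb R^n$ has independent $N(0,1/n)$ entries. For a linear map $\mathbf\Phi$ and nonparallel $\mathbf x,\mathbf y$ outside its kernel, put

$$r(\mathbf x,\mathbf y)=\frac{\sin^2\angle(\mathbf{\Phi x},\mathbf{\Phi y})}{\sin^2\angle(\mathbf x,\mathbf y)}.$$

Let $D(s)=s-1-\ln s\ge0$, and define

$$\Psi(r)=\min_{s>0}\{2D(s)+D(rs)\}=\ln\frac{(2+r)^3}{27r},\qquad
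\Psi_0(r)=\min_{s>0}\{D(s)+D(rs)\}=\ln\frac{(1+r)^2}{4r}.$$

The unique minimizers are $3/(2+r)$ and $2/(1+r)$. Hence $\Psi_0(r)<\Psi(r)<D(r)$ for $r\ne1$. All three functions decrease on $(0,1]$ and increase on $[1,\infty)$. Substitution gives

$$\Psi(\alpha_K)=\Psi(K\alpha_K)=R(K),\qquad\Psi_0(K^{\pm1/2})=2\gamma(K). \tag{3}$$

One of $\alpha_K,K\alpha_K$ lies outside $(K^{-1/2},K^{1/2})$. Therefore $R(K)>2\gamma(K)$, so Theorem 1 improves on the union bound for every $K>1$.

## 2 Main body of the proof of Theorem 1

Part (i) reduces to a statement about pairs of vectors.

**Lemma 1.** Fix $K>1$ and $0<R_0<R(K)$. Let $\mathcal X_1,\dots,\mathcal X_L$ have dimension $1\le d=o(\ln L)$, and let $n\ge4\ln L/R_0$. With probability $1-o(1)$, uniformly over the family, a Gaussian projection is injective on every $\mathcal X_i$ and satisfies $\Psi(r(\mathbf x,\mathbf y))\le R(K)$ for all $i,j$ and all nonparallel $\mathbf x\in\mathcal X_i$, $\mathbf y\in\mathcal X_j$.

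*Proof.* See Section 3. □

By (3), these ratios lie in $[\alpha_K,K\alpha_K]$. As in [1], we use the min-max formula

$$\sin\theta_k=\min_{\substack{\mathcal V\subset\mathcal X_i\\ \dim\mathcal V=k}}\ \max_{\mathbf x\in\mathcal V\setminus\{0\}}\ \min_{\mathbf y\in\mathcal X_j\setminus\{0\}}\sin\angle(\mathbf x,\mathbf y).$$

Applying it before and after projection proves (i).

For part (ii), we first find a configuration that is hard for Gaussian projection. We then make it hard for all linear maps, and finally for all maps.

A *block of shape $(A,B)$* is an array of vectors

$$\mathbf v_{ij}=n\mathbf u_i+\mathbf w_j,\qquad 1\le i\le A,\quad 1\le j\le B.$$

Two entries with the same $i$ are *siblings*. The block is *Gaussian* if the $\mathbf u_i,\mathbf w_j$ are independent standard Gaussian vectors.

Shapes and probabilities below may depend on $n$. A shape *realizes $r$ with probability $p$* if there is a sequence $\epsilon_n\to0$ with the following property. For large $n$, with probability at least $p$, a Gaussian block of this shape in $\mathbb R^n$ has siblings satisfying

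$$\left|\tfrac12n^2\sin^2\angle(\mathbf v_{ij},\mathbf v_{ij'})-r\right|\le\epsilon_n. \tag{4}$$

**Lemma 2.** Fix $r,\delta>0$.

(a) Some shape with $AB\le e^{n(\Psi(r)/4+\delta)}$ realizes $r$ with probability $1/2$.

(b) The shape $(1,2)$ realizes $r$ with probability $e^{-n(\Psi_0(r)/2+o(1))}$.

**Lemma 3.** Fix $K>1$ and $r_+,r_->0$ with $r_+/r_->K$. Suppose that the shapes $(A_\pm,B_\pm)$ realize $r_\pm$ with probability $p$, where $A_\pm,B_\pm,1/p\le e^{O(n)}$. For large $n$, there are at most $n^{O(1)}/p$ blocks of these shapes in $\mathbb R^{n^2}$ with the following properties.

- Their vectors are nonzero, with integer entries of size $2^{O(n^2)}$, and siblings are nonparallel.
- There is no $\alpha>0$ and no linear map into $\mathbb R^n$, nonzero on these vectors, such that $\alpha\le r(\mathbf v,\mathbf v')\le K\alpha$ for all siblings.

For the last step, write $\mathbb R^{N+d}=\mathbb R^N\oplus\mathbb R\mathbf e_0\oplus\mathcal H$ orthogonally, with $\dim\mathcal H=d-1$. For nonzero $\mathbf v\perp\mathcal H$, put $\mathcal X_{\mathbf v}=\mathcal H\oplus\mathbb R\mathbf v$. The largest principal angle between $\mathcal X_{\mathbf v}$ and $\mathcal X_{\mathbf v'}$ is $\angle(\mathbf v,\mathbf v')$.

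**Lemma 4.** Let $d,N\ge2$ and $b\ge1$. Let $V$ be a nonempty set of nonzero vectors in $\mathbb Z^N$ with entries of size at most $2^b$. There is a list of $O(|V|Nb)$ pairs of $d$-dimensional subspaces of $\mathbb R^{N+d}$, involving every $\mathcal X_{\mathbf v}$ with $\mathbf v\in V$, that has the following property.

If an embedding $f$ into $\mathbb R^n$ preserves the dimension of the intersection of every listed pair, then there is a linear $\mathbf\Phi:\mathbb R^N\to\mathbb R^n$, nonzero on $V$, such that the largest principal angle between $f\mathcal X_{\mathbf v}$ and $f\mathcal X_{\mathbf v'}$ equals $\angle(\mathbf{\Phi v},\mathbf{\Phi v}')$ for all $\mathbf v,\mathbf v'\in V$.

Lemmas 2, 3 and 4 are proved in Sections 5, 6 and 7.

Now choose $K_1>K$ and $\delta>0$ with $R(K_1)/4+\delta<R_1/4$. Apply Lemmas 2(a) and 3 with $r_-=\alpha_{K_1}$ and $r_+=K_1\alpha_{K_1}$. Then apply Lemma 4 to the resulting vectors. By (3), the list involves at most

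$$n^{O(1)}e^{n(R(K_1)/4+\delta)}\le L$$

subspaces when $L$ is large.

An embedding of these subspaces satisfying (2) preserves the number of zero principal angles of each pair, which is the dimension of its intersection. Lemma 4 and the case $k=d$ of (2) then give a linear map forbidden by Lemma 3. This proves (ii). Smaller target dimensions are excluded as well, since they embed isometrically in $\mathbb R^n$. Letting $R_0,R_1\to R(K)$ completes the proof. □

## 3 Proof of Lemma 1

### 3.1 Useful lemmas

Suppose $\mathbf\Phi$ is injective on $\mathcal V$, and let $\mathbf G$ be the Gram matrix of the image of an orthonormal basis. Define

$$\Delta(\mathcal V)=\operatorname{tr}\mathbf G-\dim\mathcal V-\ln\det\mathbf G.$$

For a unit vector $\mathbf c$ we have $\Delta(\mathbb R\mathbf c)=D(\|\mathbf{\Phi c}\|^2)$. Put $\nu=(n-3)/2$.

**Lemma 5.** Let $\mathbf\Phi$ be a Gaussian projection, and let $n$ be large.

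(a) If $\dim\mathcal V\le3$, then $\mathbb E\,e^{\nu\Delta(\mathcal V)}=O(n^3)$.

(b) For each $C>0$ there is $\Lambda$ such that, if $\dim\mathcal V=o(n)$, the singular values of $\mathbf\Phi|_{\mathcal V}$ lie in $[1/\Lambda,\Lambda]$ with probability at least $1-e^{-Cn}$.

*Proof.* Let $m=\dim\mathcal V$. The Wishart density of $\mathbf G$ is $Z_n^{-1}e^{-n\Delta/2}(\det\mathbf G)^{-(m+1)/2}$, where

$$Z_n=(2e/n)^{nm/2}\,\pi^{m(m-1)/4}\prod_{i=0}^{m-1}\Gamma\Big(\frac{n-i}2\Big).$$

For $m\le3$, the expectation in (a) is therefore $Z_3/Z_n$. Stirling's formula gives $Z_n\asymp n^{-m(m+1)/4}$, proving (a).

For (b), choose $\Lambda>2$ so that $D(4/\Lambda^2)$ and $D(\Lambda^2/4)$ exceed $2C+1$. The unit sphere of $\mathcal V$ has a $\Lambda^{-2}$-net of size $e^{o(n)}$. By (a) and Markov's inequality, with the stated probability all net points satisfy $2/\Lambda\le\|\mathbf{\Phi u}\|\le\Lambda/2$. The largest singular value is then at most $(\Lambda/2)/(1-\Lambda^{-2})\le\Lambda$, and the smallest is at least $2/\Lambda-1/\Lambda$. □

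The next inequality is deterministic. Its second part is the source of the improvement over the union bound.

**Lemma 6.** Let $\mathbf x,\mathbf z,\mathbf z'$ be unit vectors with $\mathbf z,\mathbf z'\perp\mathbf x$ and $\langle\mathbf z,\mathbf z'\rangle\ge0$. Let $\mathbf\Phi$ be injective on their span $\mathcal V$. For $0<\theta\le\pi/2$, put

$$\mathbf y=\cos\theta\,\mathbf x+\sin\theta\,\mathbf z,\qquad\mathbf c=\cos\theta\,\mathbf x+\sin\theta\,\mathbf z',\qquad r=r(\mathbf x,\mathbf y).$$

Then

$$\Psi_0(r)\le\Delta([\mathbf x,\mathbf z]), \tag{5}$$

$$\Psi(r)\le\Delta(\mathcal V)+D(\|\mathbf{\Phi c}\|^2). \tag{6}$$

*Proof.* See Section 4. □

We also use the Caro–Wei inequality [11]: a finite graph has an independent set of size at least $\sum_v1/(1+\deg v)$.

### 3.2 Problem transformation

We have $d=o(n)$ and $L^3\le e^{3nR_0/4}$. Apply Lemma 5(b) with $C=R(K)$. With probability $1-o(1)$, the singular values of $\mathbf\Phi$ on every $\mathcal X_i+\mathcal X_j+\mathcal X_l$ lie in $[1/\Lambda,\Lambda]$. Call this event $\mathcal E$. Fix a small $\eta>0$. The constants in $O(\eta)$ below depend only on $K$.

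Let $T_{ij}$ be the set of triples $e=(\mathbf x,\mathbf z,\theta)$ such that $\mathbf x,\mathbf z$ are orthonormal, $0<\theta\le\pi/2$, and

$$\mathbf x\in\mathcal X_i,\qquad\mathbf y:=\cos\theta\,\mathbf x+\sin\theta\,\mathbf z\in\mathcal X_j.$$

These triples describe all pairs of distinct lines in $\mathcal X_i$ and $\mathcal X_j$. Since $\mathbf z\in\mathcal X_i+\mathcal X_j$, there is an $\eta$-net $N_{ij}\subset T_{ij}$ of size $e^{o(n)}$, for the maximum of the distances in the three components.

The ratio of a triple is

$$r(e):=r(\mathbf x,\mathbf y)=\frac{\|\mathbf{\Phi z}\|^2-\langle\mathbf{\Phi z},\mathbf{\Phi x}\rangle^2/\|\mathbf{\Phi x}\|^2}{\|\mathbf{\Phi y}\|^2}.$$

On $\mathcal E$ it lies in $[\Lambda^{-4},\Lambda^4]$ and is Lipschitz on $T_{ij}$, with a constant depending only on $\Lambda$. This includes arbitrarily small $\theta$. Since $\eta$ can be taken small and $R_0<R(K)$, it suffices to show that, with probability $1-o(1)$,

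$$\Psi(r(e))\le R_0+O(\eta)+o(1)\qquad\text{for all }i,j\text{ and }e\in N_{ij}. \tag{7}$$

### 3.3 Proof of (7)

For each $i$, form a graph on the disjoint union of the sets $N_{ij}$, $1\le j\le L$. Join distinct vertices $(\mathbf x,\mathbf z,\theta)$ and $(\mathbf x',\mathbf z',\theta')$ when

$$\|\mathbf x-\mathbf x'\|\le\eta,\qquad|\theta-\theta'|\le\eta,\qquad\langle\mathbf z,\mathbf z'\rangle\ge-\eta.$$

The possible $(\mathbf x,\theta)$ can be divided into $e^{o(n)}$ cells of diameter at most $\eta$. A set of unit vectors with pairwise inner products below $-\eta$ has at most $1+1/\eta$ members, as one sees by expanding the squared norm of their sum. Thus every independent set has size $e^{o(n)}$.

For a vertex $e$, let $J(e)$ be the set of indices $l$ such that $N_{il}$ contains $e$ or a neighbor of $e$. Then $1+\deg e\le e^{o(n)}|J(e)|$. Applying Caro–Wei to each of the $L$ graphs gives

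$$\sum_{i,j}\sum_{e\in N_{ij}}\frac1{|J(e)|}\le Le^{o(n)}. \tag{8}$$

For $e=(\mathbf x,\mathbf z,\theta)\in N_{ij}$ and $l\in J(e)$, choose a vertex $(\mathbf x',\mathbf z',\theta')\in N_{il}$ equal or adjacent to $e$. Remove from $\mathbf z'$ its component along $\mathbf x$, and also its component along $\mathbf z$ if that is negative. Each removed component has norm at most $\eta$. After normalization we obtain a unit vector $\tilde{\mathbf z}\perp\mathbf x$ with $\langle\mathbf z,\tilde{\mathbf z}\rangle\ge0$ and $\|\tilde{\mathbf z}-\mathbf z'\|=O(\eta)$. Put

$$\mathcal V_{e,l}=\operatorname{span}\{\mathbf x,\mathbf z,\tilde{\mathbf z}\},\qquad\mathbf c_{e,l}=\cos\theta\,\mathbf x+\sin\theta\,\tilde{\mathbf z}.$$

None of these choices depends on $\mathbf\Phi$.

Fix an $\eta$-net of size $e^{o(n)}$ in the unit sphere of $\mathcal X_l$, and let $M_l$ be the maximum of $D(\|\mathbf{\Phi c}\|^2)$ over it. The unit vector $\mathbf c_{e,l}\in\mathcal X_i+\mathcal X_j+\mathcal X_l$ is within $O(\eta)$ of this net. On $\mathcal E$, (6) therefore gives

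$$\Psi(r(e))\le\Delta(\mathcal V_{e,l})+M_l+O(\eta)\qquad\text{for every }l\in J(e). \tag{9}$$

By Lemma 5(a) and (8), both of the sums

$$\sum_l e^{\nu M_l},\qquad\sum_{i,j}\sum_{e\in N_{ij}}\frac1{|J(e)|^2}\sum_{l\in J(e)}e^{\nu\Delta(\mathcal V_{e,l})}$$

have expectation at most $Le^{o(n)}$. With probability $1-o(1)$, both are at most a deterministic number $S=Le^{o(n)}$. Cauchy–Schwarz then gives, for every $e$,

$$\sum_{l\in J(e)}e^{\nu(\Delta(\mathcal V_{e,l})+M_l)/2}\le\big(|J(e)|^2S\cdot S\big)^{1/2}=|J(e)|\,S.$$

Hence some $l\in J(e)$ satisfies

$$\Delta(\mathcal V_{e,l})+M_l\le\frac{2\ln S}{\nu}\le R_0+o(1).$$

Together with (9), this proves (7). □

## 4 Proof of Lemma 6

Put $\rho=\cos\theta$, $t=\sin^2\theta$, $a=\|\mathbf{\Phi x}\|$, $b=\|\mathbf{\Phi y}\|$ and $\hat\rho=\langle\mathbf{\Phi x},\mathbf{\Phi y}\rangle/(ab)$. Then $\hat\rho^2=1-rt$. For $\mathcal P=[\mathbf x,\mathbf z]$, computing in the basis $\mathbf x,\mathbf z$ gives

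$$\Delta(\mathcal P)=\frac{a^2+b^2-2\rho\hat\rho ab}{t}-2-\ln(ra^2b^2). \tag{10}$$

### 4.1 Proof of (5)

We have $a^2+b^2\ge2ab$ and $2\rho\hat\rho\le\rho^2+\hat\rho^2=2-(1+r)t$. So the fraction in (10) is at least $(1+r)ab$. Now apply $2X-2\ge2\ln X$ with $X=(1+r)ab/2$.

### 4.2 Proof of (6)

Put

$$\omega=\langle\mathbf z,\mathbf z'\rangle,\quad\lambda=\frac{r-1}3,\quad\mu=\lambda t,\quad\sigma=t(1-\omega^2),\quad m=1-\lambda\sigma.$$

Both $t$ and $rt$ lie in $(0,1]$, so $|\mu|<1/3$ and $m>2/3$.

The projection of $\mathbf c$ onto $\mathcal P$ is $\mathbf c_0=\rho(1-\omega)\mathbf x+\omega\mathbf y$. Suppose first that $\sigma>0$. Write $\mathbf c=\mathbf c_0+\sqrt\sigma\,\mathbf e$, where $\mathbf e\perp\mathcal P$ is a unit vector. Write $\mathbf{\Phi e}=\mathbf g+\mathbf h$ with $\mathbf g\in\mathbf\Phi\mathcal P$ and $\mathbf h\perp\mathbf\Phi\mathcal P$. Then

$$\Delta(\mathcal V)=\Delta(\mathcal P)+\|\mathbf g\|^2+D(\|\mathbf h\|^2).$$

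For $q>0$, the inequality $D(qs)\ge0$ reads $D(s)\ge\ln q-(q-1)s$. Using it twice, and completing a square for the third line, we get

$$\begin{aligned}
D(\|\mathbf{\Phi c}\|^2)&\ge\ln(1+\lambda)-\lambda\|\mathbf{\Phi c}_0+\sqrt\sigma\,\mathbf g\|^2-\lambda\sigma\|\mathbf h\|^2,\\
D(\|\mathbf h\|^2)&\ge\ln m+\lambda\sigma\|\mathbf h\|^2,\\
\|\mathbf g\|^2-\lambda\|\mathbf{\Phi c}_0+\sqrt\sigma\,\mathbf g\|^2&\ge-\frac\lambda m\|\mathbf{\Phi c}_0\|^2.
\end{aligned}$$

With (10), these give

$$\Delta(\mathcal V)+D(\|\mathbf{\Phi c}\|^2)\ge\ln(1+\lambda)+\ln m+\frac Q{tm}-2-\ln(ra^2b^2), \tag{11}$$

where

$$\begin{aligned}
Q&=m(a^2+b^2-2\rho\hat\rho ab)-\mu\|\mathbf{\Phi c}_0\|^2\\
&=\big(m-\mu\rho^2(1-\omega)^2\big)a^2+(1-\mu)b^2-2\rho\hat\rho(1-\mu+\mu\omega)ab.
\end{aligned}$$

If $\sigma=0$, then $\mathcal V=\mathcal P$ and $m=1$, and (11) follows from the first of the three inequalities alone.

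Set $w=\rho^2(1-\mu+\mu\omega)^2/m$. Since $m=1-\mu+\mu\omega^2$,

$$m-(1-\mu+\mu\omega)^2=\mu(1-\mu)(1-\omega)^2. \tag{12}$$

The coefficients of $a^2$ and $b^2$ in $Q$ are positive, and by (12) their product is $m(t-\mu+w)$. The arithmetic-geometric mean inequality yields

$$Q\ge2ab\sqrt m\,\big(\sqrt{t-\mu+w}-\hat\rho\sqrt w\big). \tag{13}$$

We now use $\omega\ge0$. It implies

$$m=(1-\mu)(1-\omega^2)+\omega^2\ge(1-\mu)(1-\omega)^2.$$

Hence (12) gives

$$\mu(w-\rho^2+\mu)=\mu^2\Big(1-\frac{\rho^2(1-\mu)(1-\omega)^2}m\Big)\ge0.$$

Also $t+\mu>0$ and $t+\mu+\hat\rho^2=1-2\mu$. By Cauchy–Schwarz,

$$\begin{aligned}
(t+\mu+\hat\rho\sqrt w)^2&\le(1-2\mu)(t+\mu+w)\\
&=t-\mu+w-2\mu(w-\rho^2+\mu)\le t-\mu+w.
\end{aligned}$$

Thus the bracket in (13) is at least $t+\mu=t(1+\lambda)$. So $Q/(tm)\ge2X$ with $X=ab(1+\lambda)/\sqrt m$. Substituting $2X-2\ge2\ln X$ into (11) leaves $3\ln(1+\lambda)-\ln r=\Psi(r)$. □

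## 5 Proof of Lemma 2

Rescale all Gaussian vectors to have covariance $\mathbf I/n$, which changes no angle. The chi-square and beta densities give two estimates, for fixed $s>0$ and $|\rho|<1$.

- A squared norm is within $1/n$ of $s$ with probability $e^{-nD(s)/2+o(n)}$.
- The inner product of two independent uniform unit vectors is within $1/n$ of $\rho$ with probability $(1-\rho^2)^{n/2}e^{o(n)}$.

Suppose that $\|\mathbf w_j\|,\|\mathbf w_{j'}\|=O(1)$ and

$$\|\mathbf u_i\|^2=s+o(1),\quad\|\mathbf w_j-\mathbf w_{j'}\|^2=2rs+o(1),\quad|\langle\mathbf u_i,\mathbf w_j-\mathbf w_{j'}\rangle|\le n^{-1/4}. \tag{14}$$

Then $\mathbf v_{ij'}$ has squared norm $n^2(s+o(1))$ and squared distance $2rs+o(1)$ from $\mathbb R\mathbf v_{ij}$. So (4) holds.

For (a), take

$$s=\frac3{2+r},\qquad q=\frac{1+rs}2,\qquad\rho=\frac{1-rs}{1+rs},$$

$$A=\lceil e^{n(D(s)/2+\delta/3)}\rceil,\qquad B=\lceil e^{n(D(rs)/4+\delta/3)}\rceil.$$

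The bound on $AB$ follows from $2D(s)+D(rs)=\Psi(r)$. Note also that $D(rs)-2D(q)=-\ln(1-\rho^2)$.

With probability $1-o(1)$, some $\|\mathbf u_i\|^2$ is within $1/n$ of $s$, and at least $(1-\rho^2)^{-n/4}e^{n\delta/4}$ of the $\|\mathbf w_j\|^2$ are within $1/n$ of $q$. Condition on the norms.

The directions of the selected $\mathbf w_j$ are independent and uniform. The events that two of them have inner product within $1/n$ of $\rho$ are pairwise independent, and the expected number that occur tends to infinity. By Chebyshev's inequality, one occurs with probability $1-o(1)$. For that pair,

$$\|\mathbf w_j-\mathbf w_{j'}\|^2=2q(1-\rho)+o(1)=2rs+o(1).$$

The direction of $\mathbf u_i$ is uniform and independent of these choices. So the last condition in (14) also holds with probability $1-o(1)$.

For (b), take $s=2/(1+r)$. The vectors $\mathbf u_1$ and $(\mathbf w_1\pm\mathbf w_2)/\sqrt2$ are independent Gaussians. The squared norms of $\mathbf u_1$ and $(\mathbf w_1-\mathbf w_2)/\sqrt2$ are within $1/n$ of $s$ and $rs$ with probability $e^{-n\Psi_0(r)/2+o(n)}$. Given this, the remaining conditions hold with probability $1-o(1)$. □

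## 6 Proof of Lemma 3

Put $N=n^2$ and fix $K<K'<r_+/r_-$. A *candidate* is a pair $(\mathbf\Phi,\beta)$ with $\mathbf\Phi\in\mathbb R^{n\times N}$ and $\beta>0$. It *accepts* $(\mathbf v,\mathbf v')$ if both images are nonzero and

$$\beta\le\sin^2\angle(\mathbf{\Phi v},\mathbf{\Phi v}')\le K'\beta.$$

It *rejects* a block if it fails to accept some pair of siblings.

### 6.1 One candidate

We show that, for large $n$, every candidate rejects a Gaussian block of one of the two shapes with probability at least $p/3$.

We may assume $\mathbf\Phi\ne0$. Write $\mathbf\Phi=\mathbf{T\Pi}$, where $\mathbf T$ is $n\times n$ and $\mathbf\Pi$ has orthonormal rows. The image of a Gaussian block under $\mathbf\Pi$ is a Gaussian block in $\mathbb R^n$. Its law is unchanged if we then apply an independent uniform orthogonal matrix.

For a uniformly random orthonormal pair $(\mathbf x,\mathbf z)$ in $\mathbb R^n$, let

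$$\xi=\frac{\operatorname{dist}(\mathbf{Tz},\mathbb R\mathbf{Tx})^2}{\|\mathbf{Tx}\|^2},$$

and let $\xi_0$ be a median of $\xi$. Given the plane $[\mathbf x,\mathbf z]$, the angle $\varphi$ between $\mathbf x$ and a top singular direction of $\mathbf T$ on this plane is uniform, and $\|\mathbf{Tx}\|\ge|\cos\varphi|\,\|\mathbf{Tz}\|$. Thus

$$\mathbb P(\|\mathbf{Tz}\|>10\|\mathbf{Tx}\|)\le\tfrac2\pi\arcsin\tfrac1{10}<\tfrac16.$$

Condition on a block in $\mathbb R^n$ with siblings satisfying (4), and let $\psi=O(1/n)$ be their angle. After the random orthogonal map, their lines are spanned by $\mathbf x$ and $\mathbf y=\cos\psi\,\mathbf x+\sin\psi\,\mathbf z$, with $(\mathbf x,\mathbf z)$ uniform. We have

$$\sin^2\angle(\mathbf{Tx},\mathbf{Ty})=\xi\sin^2\psi\cdot\frac{\|\mathbf{Tx}\|^2}{\|\mathbf{Ty}\|^2}.$$

The last factor is $1+O(1/n)$ when $\|\mathbf{Tz}\|\le10\|\mathbf{Tx}\|$. Each of the following events therefore has probability at least $p(\frac12-\frac16)=p/3$.

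- A block of shape $(A_+,B_+)$ has siblings whose images have squared sine at least $(2r_+-o(1))\xi_0/n^2$.
- A block of shape $(A_-,B_-)$ has siblings whose images have squared sine at most $(2r_-+o(1))\xi_0/n^2$.

The $o(1)$ terms do not depend on the candidate. For large $n$, either the second bound is below $\beta$ or the first exceeds $K'\beta$. This proves the claim.

### 6.2 Rounding

Put $h=\sqrt{K'/K}>1$. Call a block *regular* if its vectors are nonzero and all siblings satisfy

$$h^{-1}\le\tfrac12n^2\sin^2\angle(\mathbf v,\mathbf v')\le h.$$

For large $n$, this holds whenever the Gram matrix of each triple $(\mathbf u_i,\mathbf w_j,\mathbf w_{j'})$, divided by $N$, is within a small constant of the identity. By Gaussian concentration, a Gaussian block in $\mathbb R^N$ is irregular with probability at most $e^{O(n)-cn^2}=o(p)$, where $c>0$ is a constant.

Round each coordinate of the $\mathbf u_i,\mathbf w_j$ to the nearest multiple of $2^{-n^2}$ in $[-2n,2n]$. This changes its distribution function by at most $2^{-n^2}$.

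Put $P_0=\|\mathbf{\Phi v}\|^2\|\mathbf{\Phi v}'\|^2$ and $P_1=P_0-\langle\mathbf{\Phi v},\mathbf{\Phi v}'\rangle^2$. Acceptance means

$$P_0>0,\qquad P_1-\beta P_0\ge0,\qquad K'\beta P_0-P_1\ge0. \tag{15}$$

These are polynomial conditions of bounded degree, and regularity has the same form.

For a fixed candidate, the event "regular and rejected" is thus determined by the signs of $e^{O(n)}$ polynomials of bounded degree. It meets every line parallel to a coordinate axis in at most $e^{O(n)}$ intervals. Rounding the $e^{O(n)}$ independent coordinates one at a time therefore changes its probability by at most $e^{O(n)}2^{-n^2}=o(p)$.

Consequently, for every candidate, a rounded block of one of the two shapes is regular and rejected with probability at least $p/4$.

### 6.3 All candidates

We use the following bound [12, Theorem 6.2.1]. If $s\ge v\ge2$, then $s$ real polynomials of degree at most $g$ in $v$ variables take at most $(50gs/v)^v$ sign patterns in $\{-,0,+\}^s$.

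There are $2^{O(n^4)}$ possible pairs of rounded siblings, and a candidate has $n^3+1$ coordinates. By (15), the candidates define at most $2^{O(n^7)}$ different sets of accepted pairs.

Draw $\lceil n^8/p\rceil$ independent rounded blocks of each shape, and discard the irregular ones. A given candidate rejects none of the remaining blocks with probability at most $e^{-n^8/4}$. By a union bound over the sets of accepted pairs, there is an outcome in which every candidate rejects a remaining block.

If a linear map satisfied $\alpha\le r(\mathbf v,\mathbf v')\le K\alpha$ on all remaining siblings, regularity would make it accept them all with $\beta=2\alpha/(hn^2)$. Hence no such map exists. Multiplying all vectors by $2^{n^2}$ makes them integral. □

## 7 Proof of Lemma 4

To *test* a pair means to put it on the list. The tests below depend only on $V$, and $f$ is assumed to preserve the intersection dimension of every tested pair.

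### 7.1 From subspaces to lines

Two $d$-dimensional subspaces are *adjacent* if they meet in dimension $d-1$. Let $\mathcal P,\mathcal Q$ be adjacent, and put $\mathcal S=\mathcal P\cap\mathcal Q$ and $\mathcal T=\mathcal P+\mathcal Q$.

Suppose that $\mathcal U$ is adjacent or equal to each of $\mathcal P,\mathcal Q$. Then $\mathcal S\subset\mathcal U$ or $\mathcal U\subset\mathcal T$. Indeed, if $\mathcal S\not\subset\mathcal U$, then $\mathcal U\cap\mathcal P$ and $\mathcal U\cap\mathcal Q$ are distinct hyperplanes of $\mathcal U$, so they span it.

Say that $\mathcal U$ is *in the pencil* if both inclusions hold. It is of *star type* if only the first holds, and of *top type* if only the second holds. We will use the following fact.

> (F) Two such subspaces meet in dimension less than $d-1$ exactly when one is of star type and the other is of top type.

If $\mathcal U$ is of star type and $\mathcal U'$ is of top type, then $\mathcal U\cap\mathcal T=\mathcal S$, so $\mathcal U\cap\mathcal U'=\mathcal S\cap\mathcal U'$ has dimension $d-2$. In every other case, both contain $\mathcal S$ or both lie in $\mathcal T$. This proves (F).

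Now take independent $\mathbf u,\mathbf v,\mathbf p\in\mathcal H^\perp$ and a nonzero $\mathbf w\in[\mathbf u,\mathbf v]$. Since $d\ge2$, we can choose a hyperplane $\mathcal H'$ of $\mathcal H$. Put $\mathcal Z=\mathcal H'\oplus[\mathbf u,\mathbf v]$, and test all pairs among

$$\mathcal X_{\mathbf u},\quad\mathcal X_{\mathbf v},\quad\mathcal X_{\mathbf w},\quad\mathcal X_{\mathbf p},\quad\mathcal Z.$$

Each of the last two is adjacent to each of the first three, while $\mathcal X_{\mathbf p}\cap\mathcal Z=\mathcal H'$.

Apply (F) relative to $f\mathcal X_{\mathbf u},f\mathcal X_{\mathbf v}$. One of $f\mathcal X_{\mathbf p},f\mathcal Z$ is of star type and the other is of top type. The subspace $f\mathcal X_{\mathbf w}$ is adjacent to both, so it is of neither type. Thus

$$f\mathcal X_{\mathbf w}\text{ is in the pencil of }f\mathcal X_{\mathbf u},f\mathcal X_{\mathbf v},\quad\text{and }f\mathcal X_{\mathbf p}\text{ is not.} \tag{16}$$

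Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^N$. Perform these tests for $(\mathbf u,\mathbf v,\mathbf p)=(\mathbf e_0,\mathbf e_1,\mathbf e_2)$. From now on, let $\mathcal S$ and $\mathcal T$ be the intersection and sum of $f\mathcal X_{\mathbf e_0}$ and $f\mathcal X_{\mathbf e_1}$. For every vector $\mathbf v$ used below, also test $\mathcal X_{\mathbf v}$ against $\mathcal X_{\mathbf e_0},\mathcal X_{\mathbf e_1},\mathcal X_{\mathbf e_2}$. By (F), there are two cases.

- If $f\mathcal X_{\mathbf e_2}$ is of star type, every $f\mathcal X_{\mathbf v}$ contains $\mathcal S$. Let $\phi(\mathbf v)$ be the orthogonal complement of $\mathcal S$ in $f\mathcal X_{\mathbf v}$.
- If it is of top type, every $f\mathcal X_{\mathbf v}$ lies in $\mathcal T$. Let $\phi(\mathbf v)$ be the orthogonal complement of $f\mathcal X_{\mathbf v}$ in $\mathcal T$.

In both cases $\phi(\mathbf v)$ is a line in $\mathbb R^n$, and the largest principal angle between $f\mathcal X_{\mathbf v}$ and $f\mathcal X_{\mathbf v'}$ is the angle between $\phi(\mathbf v)$ and $\phi(\mathbf v')$.

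Pencils correspond to coplanar lines. So by (16), for any independent $\mathbf u,\mathbf v$ and any nonzero $\mathbf w$ in $\mathcal H^\perp$, a bounded number of tests ensures that

$$\phi(\mathbf u)\ne\phi(\mathbf v),\qquad\phi(\mathbf w)\subset\phi(\mathbf u)+\phi(\mathbf v)\iff\mathbf w\in[\mathbf u,\mathbf v]. \tag{17}$$

### 7.2 From lines to a linear map

Let $\mathbf{\Phi e}_0$ span $\phi(\mathbf e_0)$. By (17), the lines $\phi(\mathbf e_0),\phi(\mathbf e_i),\phi(\mathbf e_0+\mathbf e_i)$ are distinct and coplanar for each $i\ge1$. We can therefore choose $\mathbf{\Phi e}_i$ spanning $\phi(\mathbf e_i)$ so that $\mathbf{\Phi e}_0+\mathbf{\Phi e}_i$ spans $\phi(\mathbf e_0+\mathbf e_i)$. Extend $\mathbf\Phi$ linearly, and call $\mathbf v$ *matched* if $\mathbf{\Phi v}$ spans $\phi(\mathbf v)$.

Suppose that $\mathbf p$ spans the intersection of two distinct planes, each spanned by two matched vectors. Then a bounded number of tests shows that $\mathbf p$ is matched. Indeed, three of the four vectors are independent, so by (17) the map $\mathbf\Phi$ is injective on the sum of the planes. Again by (17), $\phi(\mathbf p)$ lies in the images of both planes. These images intersect in $\mathbb R\mathbf{\Phi p}$.

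Call a nonzero $\mathbf u\in\mathbb Z^N$ *good* if $\mathbf u$ and $\mathbf e_0+\mathbf u$ are matched. The vectors $\mathbf e_1,\dots,\mathbf e_N$ are good. If $\mathbf u,\mathbf w$ are good and independent, apply the preceding rule successively to

$$\begin{aligned}
\mathbf e_0+\mathbf u+\mathbf w&\in[\mathbf e_0+\mathbf u,\mathbf w]\cap[\mathbf u,\mathbf e_0+\mathbf w],\\
\mathbf u+\mathbf w&\in[\mathbf u,\mathbf w]\cap[\mathbf e_0,\mathbf e_0+\mathbf u+\mathbf w],\\
\mathbf u-\mathbf w&\in[\mathbf u,\mathbf w]\cap[\mathbf e_0+\mathbf u,\mathbf e_0+\mathbf w],\\
\mathbf e_0+\mathbf u-\mathbf w&\in[\mathbf e_0+\mathbf u,\mathbf w]\cap[\mathbf e_0,\mathbf u-\mathbf w].
\end{aligned}$$

It follows that $\mathbf u\pm\mathbf w$ are good. If $\mathbf u,\mathbf w$ are parallel and $\mathbf u\pm\mathbf w\ne0$, choose $i\ge1$ with $\mathbf e_i$ not parallel to them. The same conclusion follows from

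$$\mathbf u\pm\mathbf w=((\mathbf u+\mathbf e_i)\pm\mathbf w)-\mathbf e_i.$$

Each addition or subtraction with a nonzero result thus costs a bounded number of tests. Doubling and the identity $-\mathbf e_i=\mathbf e_i-2\mathbf e_i$ produce all $\pm2^k\mathbf e_i$ with $0\le k\le b$. By binary expansion, each member of $V$ is a sum of $O(Nb)$ such vectors with nonzero partial sums. Hence $O(|V|Nb)$ tests ensure that all of $V$ is matched. □

## 8 Proofs of Theorem 2 and Proposition 1

### 8.1 Proof of Theorem 2

For (i), apply Lemma 5(b) with $C=\gamma(K)$ to the sum of the two subspaces, and take the net $N_{12}$ of Section 3.2. Suppose that the singular value bounds hold and (2) fails. By the min-max formula, some triple has ratio outside $[K^{-1/2},K^{1/2}]$. By (3), (5) and the Lipschitz bound, some $(\mathbf x,\mathbf z,\theta)\in N_{12}$ then satisfies

$$\Delta([\mathbf x,\mathbf z])\ge2\gamma(K)-O(\eta).$$

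By Lemma 5(a), this has probability at most $e^{-n(\gamma(K)-O(\eta)-o(1))}$. Let $\eta\to0$.

For (ii), fix $K_1>K$. Apply Lemmas 2(b) and 3 with $r_\pm=K_1^{\pm1/2}$ and $p=e^{-n(\gamma(K_1)+o(1))}$. Each block consists of one pair of siblings. Take the corresponding pairs $(\mathcal X_{\mathbf v},\mathcal X_{\mathbf v'})$, together with the list from Lemma 4.

This gives $M\le n^{O(1)}/p$ pairs. As in Section 2, every $(f,\alpha)$ violates (2) on at least one of them. For random $(f,\alpha)$, some pair therefore fails with probability at least $1/M$. Let $K_1\to K$. □

### 8.2 Proof of Proposition 1

The assertion about linear maps follows from Lemmas 1, 2(a) and 3, exactly as in Section 2.

For arbitrary maps, represent the line spanned by a unit vector $\mathbf x$ by the matrix $\mathbf{xx}^{\mathrm T}/\sqrt2$, as in [13]. The Frobenius distance between two such matrices is the sine of the angle between the lines. Since $D(r)>\Psi(r)$ for $r\ne1$, we can choose

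$$R(K)<R'<\min\{D(\alpha_K),D(K\alpha_K)\}.$$

Apply a Gaussian projection into dimension $\lceil4\ln L/R'\rceil$ to the $L$ matrices. For large $L$, Lemma 5(a) and a union bound over their differences give points $\mathbf p_1,\dots,\mathbf p_L$ with

$$\alpha_K<\frac{\|\mathbf p_i-\mathbf p_j\|^2}{\sin^2\angle(\mathbf x_i,\mathbf x_j)}<K\alpha_K\qquad(i\ne j).$$

Send the $i$th line to the line spanned by $(1,\tau\mathbf p_i)$. As $\tau\to0$, the squared sines between the new lines are $(1+o(1))\tau^2\|\mathbf p_i-\mathbf p_j\|^2$. For small $\tau$, (2) holds with $\alpha=\tau^2\alpha_K$. Therefore $n_1(L,K)\le\lceil4\ln L/R'\rceil+1$. □
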